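# Overlapping Subspace Analysis: Uniqueness for Large Irreducible Components, and Canonical Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Subspace Analysis (ISA) cannot tell two groups of sources apart once they share a variable. We let the subspaces overlap along a tree and require conditional independence given the overlaps. Coordinates, tree and dimensions are all unknown. Throughout, the density is positive with a locally integrable logarithm. We prove that if no direction is conditionally Gaussian, the components are unique among all decompositions whose overlaps have dimension at most $s$ and whose components have dimension above $4s$ and cannot be split by conditioning on at most $s$ linear forms. The factor 4 cannot be lowered below 2. Without the conditions on Gaussianity, size and irreducibility, we construct a canonical tree that separates the regions of non-Gaussian dependence, called cores, by overlaps of least dimension. Up to a factor 3 in the order, cores are the only obstruction to a decomposition into pieces that are Gaussian given few linear forms.

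ISA extends Independent Component Analysis [4] to multidimensional sources [2]. Gutch and Theis [8, 9] showed that, for finite covariance, its irreducible components are unique apart from the Gaussian part. Their theorem says nothing about the inside of an irreducible vector, and one shared variable is enough to fuse two sources into such a vector. We ask whether irreducibility still identifies the sources when independence is replaced by conditional independence.

The closest model is the tree-dependent component analysis of Bach and Jordan [1], whose components are pairs of variables overlapping in one variable. They describe several of its indeterminacies. Other relaxations of independence use vanishing moments or cumulants [10, 11], or recover a latent Markov network from several distributions [15]. We work with one distribution and overlaps of any dimension, and we assume neither moments nor genericity.

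For graphs, the corresponding questions are answered by the tangles of Robertson and Seymour [12]. That theory uses the distributive law for sets, which fails for subspaces. Our main tool is a substitute for this law, built from the third derivative of the log-density. It gives the uniqueness theorem. It also lets us adapt the constructions of canonical trees in [3, 6] and the duality argument of [7] to random vectors.

Section 1 gives three examples that explain the hypotheses. Section 2 proves uniqueness, and Section 3 treats vectors that need not follow the model.

## 1 Motivation

Write a density as $e^{-\psi}$ and call $\psi$ its potential. A nontrivial conditional independence in some linear coordinates requires $\partial_u\partial_w\psi=0$ for two nonzero vectors $u,w$ (Lemma 1).

*Overlapping Cauchy sources.* Arrange groups of coordinates along a junction tree and give each group the standard multivariate Cauchy law. Make the groups conditionally independent given their shared coordinates, and mix by an invertible matrix. Up to constants, the potential of a group is $\log(1+|v|^2)$, and
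$$\partial_u\partial_w\log(1+|v|^2)=\frac{2\langle u,w\rangle}{1+|v|^2}-\frac{4\langle u,v\rangle\langle w,v\rangle}{(1+|v|^2)^2}.$$
This vanishes identically only if $u=0$ or $w=0$, so no group splits further. The joint potential grows logarithmically, so no conditional law on a line is Gaussian. Theorem 1 will identify the groups whenever each is more than four times as large as the largest overlap.

*Small components.* Let $f$ be the Cauchy density on $\mathbb R^s$, $s\ge1$, and let $(a,b,c)$ have density proportional to $f(a)f(b)f(c)f(a+b+c)$. It decomposes into $(a,b)$ and $(a+b,c)$, with overlap $a+b$. It also decomposes into $(a,c)$ and $(a+c,b)$.

Each of these four marginals has a potential $\phi_1(v_1)+\phi_2(v_2)+\phi_3(v_1+v_2)$ with Cauchy potentials $\phi_i$. If $\partial_u\partial_w$ annihilates this sum, it annihilates each term, as we see by sending the other two arguments to infinity. Hence each of the maps $v_1$, $v_2$, $v_1+v_2$ vanishes at $u$ or at $w$, which forces $u=0$ or $w=0$. So irreducible components of dimension $2s$ need not be unique.

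*Conditional Gaussians.* Let $R$ be a standard normal variable. Given $R$, let $\mathbf Y,\mathbf Y'\in\mathbb R^d$, $d\ge2$, be independent centred Gaussians with precision matrix $P(R)$. Take $P$ smooth, with values spanning the symmetric matrices. The potential of $(R,\mathbf Y)$ is $y^TP(r)y/2+h(r)$.

Suppose its mixed derivative along $(\alpha,u)$ and $(\beta,w)$ vanishes. The terms of degree 2, 1 and 0 in $y$ give, in turn, $\alpha\beta=0$, $\alpha w+\beta u=0$, and $u=0$ or $w=0$. So one of the two vectors is zero. Thus $(R,\mathbf Y)$ and $(R,\mathbf Y')$ are irreducible and arbitrarily large, yet rotating $\mathbf Y$ into $\mathbf Y'$ gives a continuum of decompositions.

## 2 Uniqueness of Overlapping Subspace Analysis

**Standing assumption.** The random vector $\mathbf X$ in $V=\mathbb R^n$ has a density $e^{-\psi}$ with $\psi$ locally integrable. Every positive continuous density qualifies. Derivatives of $\psi$ are distributional.

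### 2.1 The Model

For a space $A\subset V^*$ of linear forms, write $\mathbf X_A=(\ell(\mathbf X))_{\ell\in A}$. The symbol $\perp$ denotes annihilators.

**Definition 1.** *A* tree decomposition *of $\mathbf X$ is a finite tree with subspaces $K_t\subset V^*$ at its nodes, called* components, *that span $V^*$ and satisfy the following at every edge $tt'$. If $A$ and $B$ are the spans of the components on the two sides, then $A\cap B=K_t\cap K_{t'}$, and $\mathbf X_A$ and $\mathbf X_B$ are independent given $\mathbf X_{A\cap B}$. We call $A\cap B$ the* overlap *of the edge.*

Root the tree at $q$ and let $C_t$ be the overlap of $t$ with its parent. Choosing complements of the $C_t$ in the $K_t$ gives an invertible matrix that turns $\mathbf X$ into a sequence of blocks. Each block depends on its predecessors only through $\mathbf X_{C_t}$. In particular,
$$n=\dim K_q+\sum_{t\ne q}(\dim K_t-\dim C_t).\tag{1}$$
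Zero overlaps give ISA. Linear mixtures of decomposable graphical models are another special case, but in general the overlaps need not be coordinate subspaces in a common basis.

**Definition 2.** *A space $K\subset V^*$ is* $s$-irreducible *if it is not a sum of two proper subspaces $A,B$ such that $\dim(A\cap B)\le s$ and $\mathbf X_A,\mathbf X_B$ are independent given $\mathbf X_{A\cap B}$. A vector $g\neq0$ is a* Gaussian direction *if the conditional law of $\mathbf X$ on almost every line parallel to $g$ is Gaussian.*

For $s=0$ this is irreducibility in the sense of [8]. Call a tree decomposition *$s$-admissible* if its overlaps have dimension at most $s$ and its components are $s$-irreducible and of dimension greater than $4s$.

**Theorem 1.** *Let $\mathbf X$ satisfy the standing assumption and have no Gaussian direction. Then any two $s$-admissible tree decompositions of $\mathbf X$ have the same set of components and the same set of overlaps.*

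The tree itself need not be unique, since components with a common overlap can be joined in any order. By Section 1, neither the size condition nor the condition on Gaussian directions can be dropped.

### 2.2 Separations

For subspaces of $V$, write $W_1\cdots W_m=0$ if $\partial_{w_1}\cdots\partial_{w_m}\psi=0$ for all $w_i\in W_i$. Such products are commutative and may be expanded over sums of subspaces. A product vanishes whenever a subproduct does.

**Lemma 1.**

(a) *If $UW=0$, then $U\cap W=0$.*

(b) *Let $A+B=V^*$. Then $\mathbf X_A$ and $\mathbf X_B$ are independent given $\mathbf X_{A\cap B}$ if and only if $B^\perp A^\perp=0$.*

(c) *If $\mathbf X$ has no Gaussian direction and $W_1\cdots W_m=0$ with $m\le4$, then $\bigcap_i W_i=0$.*

*Proof.* If $\partial_g^m\psi=0$ with $g\ne0$, then $\psi$ is a polynomial of degree below $m$ on almost every line parallel to $g$. On almost every such line, $e^{-\psi}$ is integrable. This is impossible for $m=2$, and for $m\le4$ it forces a Gaussian. This proves (a) and (c).

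For (b), use coordinates $(u,w,v)$ on $B^\perp\oplus A^\perp\oplus V_0=V$. Both conditions say that $\psi=\psi_1(u,v)+\psi_2(w,v)$ almost everywhere. ∎

Part (b) is the familiar Hessian criterion [13, 14].

A *separation* is a pair $x=(U,W)$ of subspaces of $V$ with $UW=0$. Its *tail* is $A=W^\perp$, its *head* is $B=U^\perp$, and its *order* is
$$|x|=\dim(A\cap B)=n-\dim U-\dim W.$$
Its inverse is $x^*=(W,U)$. It *cuts* $K\subset V^*$ if $K$ lies in neither $A$ nor $B$.

For $y=(U',W')$, write $x\le y$ if $U\subset U'$ and $W\supset W'$. The pairs
$$x\vee y=(U+U',\,W\cap W'),\qquad x\wedge y=(U\cap U',\,W+W')$$
are again separations. They satisfy $(x\vee y)^*=x^*\wedge y^*$ and
$$|x\vee y|+|x\wedge y|=|x|+|y|.\tag{2}$$

In a tree decomposition, label each directed edge with the separation whose tail and head are the spans of the components behind it and ahead of it. Reversing the edge inverts its label. The labels $z_j=(Z_j,Z_j')$ of the edges entering a node satisfy
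$$z_j\le z_l^*\quad\text{for }j\ne l.\tag{3}$$
We write $A_j$ and $B_j$ for the tail and head of $z_j$.

**Lemma 2.** *Tree decompositions correspond exactly to labellings of directed edges by separations, inverse on reversed edges, that satisfy (3) at every node. The components are*
$$K_t=\bigcap_jB_j=\Big(\sum_jZ_j\Big)^\perp.$$
*If $N_j$ is a complement of $A_j\cap B_j$ in $A_j$, then $V^*=K_t\oplus\bigoplus_jN_j$.*

*Proof.* Condition (3) says that $A_j\subset B_l$ for $j\neq l$. In a tree decomposition, write $\ell\in\bigcap B_j$ as $k+\sum a_j$ with $k\in K_t$ and $a_j\in A_j$. Then $a_j\in A_j\cap B_j\subset K_t$, so $K_t=\bigcap B_j$.

Conversely, take a labelling and define $K_t=\bigcap B_j$. For $\ell\in V^*$ and each $j$, write $\ell=a_j+b_j$ with $a_j\in A_j$ and $b_j\in B_j$. Then $\ell-\sum a_j\in K_t$. If $\ell\in B_l$, we may take $a_l=0$. Hence
$$V^*=K_t+\sum_j A_j,\qquad B_l=K_t+\sum_{j\ne l}A_j.$$
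By induction from the leaves, every tail is the span of the components behind it. Also $A_j\cap B_j$ lies in the components at both ends of its edge. So we have a tree decomposition.

Finally, $k+\sum n_j=0$ with $k\in K_t$ and $n_j\in N_j$ forces $n_j\in A_j\cap B_j$, and so $n_j=0$. ∎

### 2.3 Cores

We now describe a component without reference to any decomposition, by recording on which side of each separation it lies.

**Definition 3.** *Three separations $(U_i,W_i)$, not necessarily distinct, form a* cover *if $W_1W_2W_3=0$. A* core of order $k$ *is a set $\tau$ of separations of order at most $k$ that contains $x$ or $x^*$ whenever $|x|\le k$, and contains no cover.*

A core cannot contain both $x$ and $x^*$. A separation *distinguishes* two cores if one contains it and the other contains its inverse. A Gaussian vector has no cores at all.

The following rules hold whenever the separations in the conclusion have order at most $k$.

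- **(R1)** If $x\le y\in\tau$, then $x\in\tau$.
- **(R2)** If $x,y\in\tau$, then $x\vee y\in\tau$.
- **(R3)** If $x\in\tau$, then $x\vee y\in\tau$ or $x\vee y^*\in\tau$.

Indeed, a violation would give a cover in $\tau$, by the respective identities $UW'=0$, $WW'(U+U')=0$ and $W(U+U')(U+W')=0$. Rules (R1) and (R2) imply a fourth rule.

- **(R4)** Let $z\in\tau$, and let $x'$ be $x\vee z$ or $x\wedge z^*$. If $|x|,|x'|\le k$, then $x\in\tau$ if and only if $x'\in\tau$.

Our substitute for distributivity is the following implication, valid for every separation $z=(O,O')$:
$$W_1W_2W_3=0\quad\Longrightarrow\quad (W_1\cap O')(W_2+O)(W_3+O)=0.\tag{4}$$
So if $x_1,x_2,x_3$ form a cover, then so do $x_1\vee z$, $x_2\wedge z^*$, $x_3\wedge z^*$.

In a tree decomposition with overlaps of dimension at most $k$, a core of order $k$ directs all edges. By (R1) they all point towards one node, at which we say that the core *sits*. Call $x$ *aligned at $t$* if every label $z_j$ entering $t$ satisfies $z_j\le x$ or $z_j\le x^*$.

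**Lemma 3.** *Let $x=(U,W)$ be aligned at $t$, and put $K=K_t$.*

(a) *We have $A\cap B\subset K$ and $K=(A\cap K)+(B\cap K)$. So if $K$ is $|x|$-irreducible, then $x$ does not cut $K$.*

(b) *There is a projection $\pi:V^*\to K$, independent of $x$, with $\pi A=A\cap K$.*

(c) *If $K\subset B$, then $x$ lies in every core of order at least $|x|$ that contains all the $z_j$.*

*Proof.* (a) Each $Z_j$ lies in $U$ or in $W$, so $A\cap B\subset K$. Write $\ell\in K$ as $a+b$ with $a\in A$ and $b\in B$. On each $Z_j$, one of $a,b$ vanishes and so does their sum. Hence $a,b\in K$.

(b) Project along $\bigoplus N_j$. Each $N_j$ lies in $A$ or in $B$. Write $a\in A$ as $k_A+k_B+n_A+n_B$ accordingly, using (a). Then $k_B+n_B\in A\cap B\subset K$. So $n_B=0$ and $\pi a=a-n_A\in A$.

(c) Let $J=\{j:z_j\le x\}$. Since $U\subset\sum Z_j$ and $U\cap W=0$, we have $U=\sum_{J}Z_j$. For $I\subset J$,
$$x_I=\Big(\sum_{I}Z_j,\ W+\sum_{J\setminus I}Z_j\Big)$$
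is a separation of order $|x|$. The core contains $x_\emptyset$, because $x_\emptyset^*$ has second entry $0$. For $j\in J\setminus I$, the triple $x_I,\ z_j,\ x_{I\cup\{j\}}^*$ is a cover. By induction the core contains $x_J=x$. ∎

### 2.4 Proof of Uniqueness

Theorem 1 follows quickly from the next lemma.

**Lemma 4.** *Let $\mathbf X$ have no Gaussian direction, and let $T$ be an $s$-admissible tree decomposition.*

(a) *Exactly one core $\tau_q$ of order $s$ sits at each node $q$. A separation of order at most $s$ that is aligned at $q$ lies in $\tau_q$ if and only if its head contains $K_q$.*

(b) *If $x$ distinguishes the cores of adjacent nodes $p$ and $q$, then $|x|\ge\dim(K_p\cap K_q)$. If equality holds, then $x$ cuts no component, and $A\cap B=K_p\cap K_q$.*

*Proof of Theorem 1.* Let $T,T'$ be $s$-admissible, and let $y$ label an edge of $T'$. The two cores at the ends of this edge sit at different nodes of $T$, by Lemma 4(a). On the path between these nodes there is an edge, with label $z$, whose end cores are distinguished by $y$.

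Lemma 4(b) for $T$ gives $|y|\ge|z|$. Since $z$ distinguishes the end cores of $y$, the same lemma for $T'$ gives $|z|\ge|y|$. Hence $y$ cuts no component of $T$, and $y$ and $z$ have the same overlap.

A component $K$ of $T$ therefore lies on exactly one side of each edge of $T'$. Direct each edge towards that side. The component $K'$ at a sink contains $K$, by Lemma 2. By symmetry, $K'$ lies in a component of $T$. That component is $K$, because distinct components meet in dimension at most $s$. So $K=K'$. Exchanging $T$ and $T'$ completes the proof. ∎

To prove Lemma 4, we align a separation with the tree one edge at a time. Root $T$ at $q$ and list the other nodes as $p_1,\dots,p_m$, children before parents. Let $e_i$ label the edge from $p_i$ to its parent, and put
$$\mathcal S_i=\{x:\ |x|\le s,\text{ and }e_j\le x\text{ or }e_j\le x^*\text{ for every }j\le i\}.$$
Thus $\mathcal S_0$ consists of all separations of order at most $s$, and $\mathcal S_m$ consists of those among them that are aligned at $q$.

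**Lemma 5.** *Let $x=(U,W)\in\mathcal S_{i-1}$, and write $p=p_i$, $z=e_i=(O,O')$ and $c=|z|$. Each of $x\vee z$ and $x\wedge z^*$ lies in $\mathcal S_i$ if its order is at most $s$. The separation $x\wedge z$ is aligned at $p$. If it does not cut $K_p$, then one of the following holds.*

(α) *$K_p$ lies in the head of $x\wedge z$. Then $|x\wedge z|=\dim(A\cap K_p)$.*

(β) *$K_p$ lies in the tail of $x\wedge z$. Then $K_p\subset A$, $|x\wedge z|\ge c$ and $|x\vee z|\le|x|$. Moreover, a component outside the subtree of $p$ lies in the tail (head) of $x\vee z$ if and only if it lies in the tail (head) of $x$.*

*Proof.* For $j<i$ we have $e_j\le z$ or $e_j\le z^*$. If $e_j\le z$ or $e_j\le x$, then $e_j\le x\vee z$. Otherwise $e_j\le x^*\wedge z^*=(x\vee z)^*$. The same argument for $x^*$ handles $x\wedge z^*$.

The labels entering $p$ are $z^*$ and certain $e_j\le z$. Each of them is below $x\wedge z$ or below its inverse, so $x\wedge z$ is aligned at $p$. The formula in (α) now follows from Lemma 3(a).

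In case (β), the overlap of $z$ lies in both the tail and the head of $x\wedge z$. So $|x\wedge z|\ge c$, and (2) gives $|x\vee z|\le|x|$. Further,
$$W\subset K_p^\perp\subset O'+(U\cap O)+(W\cap O).$$
When $w\in W$ is decomposed accordingly, its middle term lies in $(U\cap O)\cap(W+O')=0$. Hence $W\subset(W\cap O')+O$. So $x$ and $x\vee z$ have the same entries modulo $O$. The last claim follows, since components outside the subtree annihilate $O$. ∎

*Proof of Lemma 4(a).* For $i=m,\dots,0$ we construct $\tau^i\subset\mathcal S_i$ with three properties:

- it contains $x$ or $x^*$ for each $x\in\mathcal S_i$;
- it contains no cover;
- it contains every $e_j$ that lies in $\mathcal S_i$.

Let $\tau^m$ consist of the members of $\mathcal S_m$ whose head contains $K_q$. The first property follows from Lemma 3(a), and the third is clear. The tails of a cover span $V^*$, by Lemma 1(c). So their intersections with $K_q$ span $K_q$, by Lemma 3(b). For members of $\tau^m$ these intersections have dimension at most $s$. A cover in $\tau^m$ would therefore give $\dim K_q\le3s$, which is false.

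Now suppose $\tau^i$ is given, and use the notation of Lemma 5. We claim:
$$\text{every cover }x_1,x_2,x_3\text{ in }\mathcal S_{i-1}\text{ has a member with }|x_l\vee z|\le s.\tag{5}$$
Otherwise $|x_l\wedge z|<c$ for all $l$, by (2). Irreducibility then puts each $x_l$ in case (α), so its tail meets $K_p$ in dimension below $c$. But
$$(W_1+O')(W_2+O')(W_3+O')\,O=0.$$
By Lemma 1(c), the tails of the three separations $x_l\wedge z$ and of $z^*$ span $V^*$. All four are aligned at $p$. Lemma 3(b) gives $\dim K_p\le4c\le4s$, a contradiction. This proves (5).

Call $x\vee z$ or $x\wedge z^*$ a *reduct* of $x\in\mathcal S_{i-1}$ if its order is at most $s$. Applying (5) to the cover $x,x,x^*$ shows that a reduct exists. The reducts of $x^*$ are the inverses of those of $x$.

If both expressions are reducts, then $\tau^i$ contains both or neither. Indeed, it cannot contain $x\vee z$ and $(x\wedge z^*)^*$, because $(W\cap O')(U\cap O')=0$. Nor can it contain $(x\vee z)^*$ and $x\wedge z^*$, because it contains $z$ and $(U+O)(W+O)O'=0$.

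Let $\tau^{i-1}$ consist of those $x\in\mathcal S_{i-1}$ whose reducts lie in $\tau^i$. The first property holds. By (5) and (4), a cover in $\tau^{i-1}$ would give a cover of reducts in $\tau^i$, so the second holds. Each $e_j\in\mathcal S_{i-1}$ has $z$ or itself as a reduct, so the third holds.

Thus $\tau^0$ is a core sitting at $q$. Any core sitting at $q$ contains $\tau^m$ by Lemma 3(c), and then contains each $\tau^i$ by (R4). It therefore equals $\tau^0$. ∎

*Proof of Lemma 4(b).* Root $T$ at $q$ and assume $x\in\tau_q$ and $x^*\in\tau_p$. Starting from $x_0=x$, define
$$x_i=\begin{cases}x_{i-1}\vee e_i&\text{if }x_{i-1}^*\in\tau_{p_i},\\ x_{i-1}\wedge e_i^*&\text{if }x_{i-1}\in\tau_{p_i}.\end{cases}$$
The second case is the first applied to $x_{i-1}^*$, so consider the first.

If $|x_{i-1}\wedge e_i|>s$, then $|x_i|<|x_{i-1}|$ by (2). Otherwise $(x_{i-1}\wedge e_i)^*\in\tau_{p_i}$ by (R2), and part (a) shows that we are in case (β). In either event the order does not increase, so $x_i\in\mathcal S_i$.

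By (R4), the cores at $q$ and at the nodes not yet processed contain $x_i$ if and only if they contain $x$. Hence the first case applies at the node $p$. After that step the tail contains $K_p\cap K_q$, and no later step shrinks the intersection of the tail with $K_q$. At the end, $x_m\in\tau_q$ is aligned at $q$, so its head contains $K_q$. Therefore
$$|x|\ge|x_m|\ge\dim(K_p\cap K_q).$$

If equality holds, then every step is of type (β). By Lemma 5, each $K_t$ then lies in $B$ if $x\in\tau_t$, and in $A$ otherwise. In particular $K_p\cap K_q\subset A\cap B$, and these two spaces have the same dimension. ∎

For $s=0$, the proof uses Lemma 1(c) only for covers of order zero. In that case, any $g\in W_1\cap W_2\cap W_3$ satisfies $\partial_g\partial_v\partial_{v'}\psi=0$ for all $v,v'$. So $\partial_g\psi$ is affine, and a nonzero $g$ splits off an independent Gaussian. It therefore suffices to exclude independent Gaussian components. We recover the uniqueness theorem of [8], with our density assumption in place of finite covariance.

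Stronger irreducibility removes the conditions on the components of the competing decomposition. This gives the analogue of the splitting lemma of [8].

**Corollary 1.** *Let $\mathbf X$ be as in Theorem 1, and let $T$ be $s$-admissible with $2s$-irreducible components. Then no separation of order at most $s$ cuts a component of $T$. Hence, in any tree decomposition with overlaps of dimension at most $s$, each component of $T$ lies within a single component.*

*Proof.* In Lemma 5, both $x\wedge z$ and $x^*\wedge z$ have order at most $2s$, so neither cuts $K_p$. We show that they are not both in case (α).

Consider the vectors $o\in O$ of the form $u+w$ with $u\in U\cap(O+O')$ and $w\in W$. They form a subspace of codimension at most $|x|+c$ in $O$. The $O'$-part of such a $u$ lies in $O'\cap(U+O)\cap(W+O)$, which is zero by Lemma 1(c). So $u,w\in O$.

If (α) held twice, this subspace would lie in $K_p^\perp$. The image of $O$ in $V/K_p^\perp$ has dimension $\dim K_p-c$. We would get $\dim K_p\le|x|+2c\le3s$, which is false.

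So (β) applies to $x$ or to $x^*$ at every step, and the final separation does not cut $K_q$. The last assertion follows by taking a sink, as in the proof of Theorem 1. ∎

## 3 Decomposition without a Model

An admissible decomposition need not exist, but cores are defined for every $\mathbf X$. In this section we use only the standing assumption. In particular, Gaussian directions are allowed.

### 3.1 The Canonical Tree

**Theorem 2.** *Every $\mathbf X$ satisfying the standing assumption has a tree decomposition with the following properties.*

(a) *Any two cores that are distinguished by some separation are distinguished by an edge label of the least possible order.*

(b) *The decomposition is determined by the law of $\mathbf X$ and commutes with invertible affine maps.*

*Moreover, $\mathbf X$ has at most $n$ cores of each order.*

We adapt the method of extremal separations [3, 6]. Two separations are *nested* if they are comparable after inverting either if necessary. Otherwise they *cross*. We need three facts.

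First, if $x$ and $z$ cross and $y$ is nested with both, then $y$ is nested with $x\vee z$. Indeed, one of $y,y^*$ is below $x$ or $x^*$, and one of them is below $z$ or $z^*$. It must be the same one, since otherwise $x$ and $z$ would be nested. That separation is below $x\vee z$ or below $x^*\wedge z^*$.

Second, a set of pairwise nested separations with both entries nonzero has size bounded in terms of $n$. Chains have at most $2n+1$ members. Families satisfying (3) have at most $n$ members, because their first entries are linearly independent. Ramsey's theorem gives the bound.

Third, we use the representation theorem for tree sets [5]. Consider a finite poset with an order-reversing involution, whose elements are pairwise nested and never satisfy $x\le x^*$. It is isomorphic to the set of directed edges of a finite tree, unique up to isomorphism. Here $e\le f$ means that some directed path begins with $e$ and ends with $f$.

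*Proof of Theorem 2.* We build a nested set $\mathcal N$, closed under inversion, in stages $k=0,1,\dots,n$. Each member will distinguish some two cores with the least possible order, and so will have both entries nonzero. After stage $k$, all members have order at most $k$, and $\mathcal N$ distinguishes any two distinct cores of order $k$.

During stage $k$, put two cores of order $k$ in the same *class* if $\mathcal N$ does not distinguish them. They then agree below order $k$, so every separation distinguishing them has order exactly $k$. For each class with more than one core, let $\mathcal R$ be the set of separations that distinguish two of its cores and are nested with all of $\mathcal N$.

*The set $\mathcal R$ is nonempty.* Among the separations distinguishing two given cores of the class, take $x$ nested with the most members of $\mathcal N$. Suppose $x$ crosses $z\in\mathcal N$. We may assume that both cores contain $z$.

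If $x\vee z$ and $x^*\vee z$ both had order above $k$, then $x\wedge z$ and $x^*\wedge z$ would have order below $|z|$. Take cores $\sigma\ni z$ and $\sigma'\ni z^*$ that $z$ distinguishes with least order. By (R1), $\sigma$ contains both meets. By (R3), $\sigma'$ contains the inverse of one of them. This contradicts minimality.

So one of the two joins has order at most $k$. By (R4) it distinguishes the given cores. By the first fact it is nested with more members of $\mathcal N$ than $x$ is, a contradiction.

*A maximal element $x$ of $\mathcal R$ is nested with every $y\in\mathcal R$.* Maximal elements exist because chains are finite. Suppose $x$ and $y$ cross. Both divide the class nontrivially. So, after inverting $y$ if necessary, the class has a core containing $x,y$ and a core containing $x^*,y^*$.

By (R1) and (R2), each of $x\wedge y$ and $x\vee y$ distinguishes these two cores if its order is at most $k$. Hence $|x\wedge y|\ge k$, and (2) gives $|x\vee y|\le k$. By the first fact, $x\vee y\in\mathcal R$. Maximality gives $y\le x$, a contradiction.

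*Separations from different classes are nested.* Let $z\in\mathcal N$ lie in the cores of the first class and $z^*$ in those of the second. If $x$ belongs to the set $\mathcal R$ of the first class, then (R1) excludes $x\le z$ and $x^*\le z$. So, up to inverting $x$, we have $z\le x$. Likewise $z^*\le y$ for $y$ from the second class, up to inversion. Thus $y^*\le x$.

Now add to $\mathcal N$ all maximal elements of all the sets $\mathcal R$, together with their inverses. Recompute the classes and repeat. By the second fact this stops after finitely many rounds, and then every class is a single core.

After the last stage, the third fact and Lemma 2 turn $\mathcal N$ into a tree decomposition. Two cores that first differ at order $k$ are distinguished by the end of stage $k$, which gives (a). The construction involves no choices, which gives (b).

Finally, root the tree obtained after stage $k$. Distinct cores of order $k$ sit at distinct nodes. Each such node $t$ contributes a positive term to (1). Otherwise Lemma 3(c) would place in its core the label from $t$ to its parent, or $(V,0)$ if $t$ is the root, and both are impossible. So there are at most $n$ such cores. ∎

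### 3.2 Vectors without Cores

It remains to show that cores detect every obstruction to a decomposition into simple pieces. Call a tree decomposition *$k$-thin* if each component $K_t$ has a subspace $D_t$ such that:

- $\dim D_t\le k$, and $D_t$ contains all overlaps at $t$;
- $\mathbf X_{K_t}$ is Gaussian given $\mathbf X_{D_t}$.

We allow $D_t=K_t$.

**Theorem 3.** *Let $\mathbf X$ satisfy the standing assumption. If it has a $k$-thin tree decomposition, then it has no core of order $k$. If it has no core of order $k$, then it has a $3k$-thin tree decomposition with overlaps of dimension at most $k$.*

*In particular, suppose $\mathbf X$ has no Gaussian direction, and let $k$ be the least order at which it has no core. Then the least possible dimension of the largest component of a tree decomposition lies between $k$ and $3k$.*

*Proof.* At a node with component $K$, let $D\subset K$ contain all overlaps, and put $G=(D+\sum A_j)^\perp$. Then $x_D=(K^\perp,G)$ is an aligned separation with head $K$. Its tail meets $K$ in $D$, by Lemma 2. By Lemma 1(b), the law of $\mathbf X_K$ given $\mathbf X_D$ is its law given the coset of $G$ containing $\mathbf X$. Hence
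$$\mathbf X_K\text{ is Gaussian given }\mathbf X_D\quad\Longleftrightarrow\quad GGG=0.\tag{6}$$If there is no Gaussian direction, this forces $G=0$ and $D=K$. So the last assertion follows from the first two.

A core of order $k$ sitting at a node $t$ of a $k$-thin decomposition contains $x_{D_t}$, by Lemma 3(c). Three copies of $x_{D_t}$ form a cover, by (6). This proves the first assertion.

For the second we adapt the shifting argument of [7]. All labels and all members of the sets below have order at most $k$. Call a separation *trivial* if its first entry is zero. A *refutation* of a set $\mathcal O$ is a labelled tree as in Lemma 2, with at least one edge, such that:

- each inner node has degree three, and its entering labels form a cover;
- the label leaving each leaf is below some member of $\mathcal O$.

Suppose the set of trivial separations has a refutation. Its leaf components have dimension at most $k$. At an inner node, let $D$ be the sum of the three overlaps. Then $G=Z_1'\cap Z_2'\cap Z_3'$, so $GGG=0$. By (6), the decomposition is $3k$-thin.

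Suppose instead that there is no such refutation. Refutations are finite, so Zorn's lemma gives a maximal set $\mathcal O$ without a refutation that contains the trivial separations. It is closed downwards. We show that it is a core.

*The set $\mathcal O$ contains no cover.* Otherwise take a cover $x_1,x_2,x_3$ in $\mathcal O$ that is minimal in the componentwise order. For $i\ne j$, one of $x_i\wedge x_j^*$ and $x_j\wedge x_i^*$ has order at most $k$, by (2). Say it is the first. Substituting it for $x_i$ replaces $W_i$ by $W_i+U_j$, which preserves the cover. By minimality, $x_i\le x_j^*$. So the three separations satisfy (3) and form a refutation with one inner node, a contradiction.

*The set $\mathcal O$ contains $x$ or $x^*$.* Otherwise choose minimal $x_1\le x$ and $x_2\le x^*$ outside $\mathcal O$. Choose $y$ of least order with $x_1\le y\le x_2^*$.

There is a refutation of $\mathcal O\cup\{x_1\}$, and each of its leaf labels lies in $\mathcal O$ or equals $x_1$. At least one equals $x_1$. Two such leaves would give $x_1\le x_1^*$ and make $x_1$ trivial, so there is exactly one.

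Replace each label $a$ directed away from this leaf by $a\vee y$, and its inverse by $a^*\wedge y^*$. Since $x_1\le a\wedge y\le y$, we have $|a\wedge y|\ge|y|$, and therefore $|a\vee y|\le|a|$. Condition (3) is preserved, and covers are preserved by (4). The special leaf now has label $y$. The other leaf labels have not increased, so they remain in $\mathcal O$.

The same construction for $x_2$ gives a tree with special leaf label $y^*$. Identifying the two special edges in opposite directions yields a refutation of $\mathcal O$, a contradiction. ∎

## 4 Conclusion

For densities with a locally integrable logarithm and no Gaussian direction, irreducibility identifies sources that overlap along a tree, provided the overlaps have dimension at most $s$ and the sources have dimension above $4s$. Under the density assumption alone, the cores of all orders are separated by one canonical tree. They also determine, up to a factor 3, how thin a decomposition can be made by any choice of linear coordinates.

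Three questions remain open here. The best factor in Theorem 1 lies between 2 and 4. Densities that vanish on open sets are not covered. Finally, all results concern the exact distribution, and we give neither an efficient algorithm nor a finite-sample guarantee.
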